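# Capacity and minimum load constraints with several integer variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a rational mixed integer set in which a linear form lies between a minimum load and a capacity, both affine in the integer variables. For one integer variable, Yaman showed under a sign condition that the two constraints can be convexified separately. We extend this to any number of integer variables, provided that the capacity exceeds the minimum load by a margin that depends only on the coefficient matrix. Our bound on the margin is tight. We then treat splittable flow arc sets in which each facility has a positive minimum load and no minimum load exceeds the corresponding capacity. Here a margin equal to the largest minimum load, or to the second largest capacity, suffices. For two facilities, with possibly fractional data, one explicit family of inequalities completes the two separate hulls, and we find the exact margin at which it becomes unnecessary for all demands.

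**Keywords:** Splittable flow arc set; Mixed integer knapsack set; Minimum load constraints; Parallelogram inequalities; Convex hull

## 1. Introduction

Let $N=\{1,\dots,n\}$ be a set of clients with positive demands $a_i$, to be served by facilities of $p$ types. Installing $y\in\mathbb Z^p_+$ facilities provides a capacity $U(y)=u_0+uy$ and imposes a minimum load $L(y)=\ell_0+\ell y$. The *splittable flow arc set with capacity and minimum load constraints* consists of the pairs $(x,y)$ with $0\le x\le a$ and $L(y)\le\sum_{i\in N}x_i\le U(y)$. We say that a set with two such constraints has the *intersection property* if its convex hull is the intersection of the two hulls obtained by keeping one constraint at a time.

Much is known when only one constraint is present. For $p=1$, the convex hull is given by Magnanti et al. [1], Atamtürk [2] and Atamtürk and Günlük [3]. Agra and Constantino [4] describe knapsack sets with two integer variables and one continuous variable. Dash et al. [5] show that, with two integer variables, the nonzero coefficients of the continuous variables in a facet are all equal, and that this fails with three. Wolsey and Yaman [6] treat divisible capacities.

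Yaman [7] proves the intersection property for $p=1$, under a sign condition and with arbitrary linear side constraints. She also describes the two-facility set when one facility has unit capacity and unit minimum load and all data are integers. She asks for a description with fractional data, and whether the property persists with more than two integer variables. Results of the same kind are known for other structures, such as superincreasing integer knapsacks (Gupte [8]) and epigraphs of L$^\natural$-convex functions (Yu and Küçükyavuz [9]).

We extend the theorem of [7] to every $p$ under a lower bound on the margin $U-L$, and we answer both questions. For arc sets with three integer variables, the property can fail even with integer data and a unit facility, but an explicit margin restores it for every $p$. For two facilities, we describe the convex hull without integrality or unit capacity assumptions.

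Section 2 contains the general theorem. Section 3 gives the sharper results for knapsack and arc sets, and Section 4 concludes.

## 2. Intersection of two mixed integer sets with several integer variables

All data are rational. We write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$, componentwise for vectors, and $e_j$ for the $j$th unit vector. Let

$$X^0=\{(x,y)\in\mathbb R^n\times\mathbb Z^p:\hat Gx+\hat Hy\le\hat b\},$$

$$X^1=\{(x,y)\in X^0:gx\le U(y)\},\qquad X^2=\{(x,y)\in X^0:gx\ge L(y)\},$$

and $X=X^1\cap X^2$. In this section the coefficients may have any sign.

A *sign cone* is a cone of vectors $(\xi,\eta)\in\mathbb R^n\times\mathbb R^p$ obtained by prescribing a weak sign for $(u-\ell)\eta$ and for each component of $\hat G\xi+\hat H\eta$. The function

$$m(\xi,\eta)=g\xi-\max\{u\eta,\ell\eta\}$$

is linear on each sign cone. Let $\Delta\ge0$ be any number such that every sign cone is generated by finitely many vectors $(\xi,\eta)$ with $\eta\in\mathbb Z^p$, each satisfying $\eta=0$ or $m(\xi,\eta)\le\Delta$. Such a number exists by rationality, and it does not depend on $\hat b$, $u_0$ or $\ell_0$.

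We use two known results. The first, due to Meyer [10], is that the mixed integer points of a rational polyhedron have a polyhedral convex hull. The second is Lemma 1 of Paat et al. [11]: if $\eta^1,\dots,\eta^k\in\mathbb Z^p$ and $\alpha\in\mathbb R^k_+$ has $\sum_i\alpha_i\ge p$, then there is a nonzero $\beta$ with $0\le\beta\le\alpha$ and $\sum_i\beta_i\eta^i\in\mathbb Z^p$. The exchange within a sign cone used below comes from the proximity proofs of Cook et al. [12] and of [11].

**Theorem 1.** *Suppose that $U(y)-L(y)\ge\gamma$ for all $(x,y)\in X^0$. If $p=1$ and $\gamma\ge0$, or if $p\ge2$ and $\gamma\ge p\Delta$, then*

$$\operatorname{conv}(X)=\operatorname{conv}(X^1)\cap\operatorname{conv}(X^2).$$

*For each $p\ge2$, the factor $p$ cannot be replaced by a smaller number.*

**Proof.** One inclusion is clear. Let $\bar z=(\bar x,\bar y)$ belong to both hulls on the right.

*Case $p=1$.* If $\bar y$ is an integer, then $\bar z\in X$. Otherwise let $d=\lfloor\bar y\rfloor$ and $\tau=\bar y-d$. In a representation of $\bar z$ by points of $X^1$, average the points with $y\le d$ and, separately, those with $y\ge d+1$. The segment joining the two averages meets the levels $d$ and $d+1$. Hence

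$$\bar z=(1-\tau)(x^0,d)+\tau(x^1,d+1)$$

with both points in $X^1$. In the same way we obtain $\tilde x^0,\tilde x^1$ from $X^2$.

We have $g\tilde x^k\le gx^k$ for some $k$, say $k=1$, the other case being symmetric. Then $(x^1,d+1)$ and $(\tilde x^1,d+1)$ both lie in $X$. Since $gx^0\le U(d)$, $g\tilde x^0\ge L(d)$ and $L(d)\le U(d)$, some convex combination of $(x^0,d)$ and $(\tilde x^0,d)$ lies in $X$. Taking the same combination at level $d+1$ gives $\bar z\in\operatorname{conv}(X)$.

*Case $p\ge2$.* Put $f_1=gx-U(y)$ and $f_2=L(y)-gx$, so that $f_1+f_2\le-\gamma$ on $X^0$. We claim that if $z^1,z^2\in X^0$ satisfy $f_1(z^1)>0$ and $f_2(z^2)>0$, then there are $z^3,z^4\in X^0$ with $z^3+z^4=z^1+z^2$ and

$$f_i(z^3)^++f_i(z^4)^+<f_i(z^1)^++f_i(z^2)^+,\qquad i=1,2.\tag{1}$$

The vector $D=z^1-z^2$ satisfies $m(D)>\gamma$. Write $D=\sum_i\lambda_it^i$, where $\lambda_i>0$ and the $t^i$ are generators of a sign cone containing $D$. The set $I=\{i:m(t^i)>0\}$ is nonempty. If some $t^i$ with $i\in I$ has zero $y$-part, let $t$ be a small positive multiple of it. Otherwise $\Delta\sum_{i\in I}\lambda_i\ge m(D)>p\Delta$, so $\sum_{i\in I}\lambda_i>p$. Scale these $\lambda_i$ down to sum to $p$, apply the lemma of Paat et al., and put $t=\sum_{i\in I}\beta_it^i$. Then $0<m(t)\le p\Delta<m(D)$.

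In both cases $t$ and $D-t$ lie in the same sign cone, have integer $y$-parts, and have positive $m$-values. Let $z^3=z^2+t$ and $z^4=z^1-t$. At these points, each row of $\hat Gx+\hat Hy$ lies between its values at $z^1$ and $z^2$, so $z^3,z^4\in X^0$. Moreover $f_i(z^3)$ and $f_i(z^4)$ lie strictly between $f_i(z^1)$ and $f_i(z^2)$, and the latter two numbers have strictly opposite signs. As the two pairs have equal sums, (1) follows.

Now let

$$W=\{(z,v)\in X^0\times\mathbb R^2_+:v_1\ge f_1(z),\ v_2\ge f_2(z)\},\qquad R=\{v:(\bar z,v)\in\operatorname{conv}(W)\}.$$

By Meyer's theorem, $R$ is a polyhedron in $\mathbb R^2_+$. It meets both axes, and it suffices to show that $0\in R$.

If $v$ is a componentwise minimal point of $R$, then $v_i=\sum_k\mu_kf_i(z^k)^+$, $i=1,2$, for some convex combination $\bar z=\sum_k\mu_kz^k$ of points of $X^0$. If $v_1,v_2>0$, the claim allows us to decrease both coordinates. Thus every minimal point lies on an axis. Let $(\bar v_1,0)$ and $(0,\bar v_2)$ be the lowest points of $R$ on the axes. Their midpoint dominates a minimal point, so $\bar v_i\le\bar v_i/2$ for some $i$. Hence $0\in R$.

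*Tightness.* Let $p\ge2$ and $0<\epsilon\le1/4$. Define $X^0$ by

$$0\le x_1\le\epsilon,\qquad 0\le y_1-x_1\le1,\qquad 0\le y_j-x_1\le1-\epsilon\quad(j\ge2),$$

$$x_3\ge0,\qquad x_3\ge x_2-\epsilon,\qquad x_3\ge-x_2-\epsilon.$$

Take $g=(p-1,1,0)$, $u=\ell=\mathbf 1$, $u_0=-2\epsilon$ and $\ell_0=(p+1)\epsilon-p$. Each sign cone has generators among the vectors of the $(x_2,x_3)$-plane and the vectors with $x_2=x_3=0$ and $(x_1,y)=\pm(1,\mathbf 1)$ or $\pm(0,e_j)$. So we may take $\Delta=1$ and $\gamma=p-(p+3)\epsilon$.

On $X^0$, the pair $(x_1,y)$ equals $(0,0)$, $(0,e_1)$ or $(\epsilon,\mathbf 1)$. Completing these three pairs with $(x_2,x_3)=(-2\epsilon,\epsilon),(\epsilon,0),(\epsilon,0)$ gives three points of $X^1$. Completing them with $(-\epsilon,0),(-\epsilon,0),(2\epsilon,\epsilon)$ gives three points of $X^2$. Both triples have the same average, with $x_3=\epsilon/3$.

Any representation of this average puts weight $1/3$ on each of the three values of $y$. In $X$, the values $y=0$ and $y=\mathbf 1$ both force $|x_2|\ge2\epsilon$, and hence $x_3\ge\epsilon$. So the average is not in $\operatorname{conv}(X)$. $\square$

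Theorem 1 of [7] assumes $p=1$, $y\ge0$ and $(u-\ell)(u_0-\ell_0)\ge0$. If both factors are nonnegative, it is covered by the first case above. Otherwise $L(y)\le U(y)$ forces $y=0$, and the statement is immediate.

## 3. Applications

Write $x(S)=\sum_{i\in S}x_i$ and consider

$$x(N)\le U(y),\tag{2}$$

$$x(N)\ge L(y),\tag{3}$$

$$0\le x\le a,\qquad y\in\mathbb Z^p_+.\tag{4}$$

Throughout this section, the $a_i$ are positive and finite, and we assume that

$$0<\ell_j\le u_j\quad(j=1,\dots,p),\qquad\gamma:=u_0-\ell_0\ge0.\tag{5}$$

Let $X_C$ be defined by (2) and (4), let $X_L$ be defined by (3) and (4), and let $X_{LC}=X_C\cap X_L$. For $S,T\subseteq N$, possibly empty, define the convex functions

$$\varphi_S(y)=(a(S)-U(y))^+,\qquad\psi_T(y)=(L(y)-a(N\setminus T))^+.$$

Then $a(S)-x(S)\ge\varphi_S(y)$ on $X_C$, and $x(T)\ge\psi_T(y)$ on $X_L$.

Let $Z=\{0,\dots,M\}^p$, where $M$ is any positive integer with $L(Me_j)>a(N)$ for all $j$. Fix $N_0\subseteq N$. For weights $\alpha_S\ge0$ ($S\subseteq N_0$) and $\beta_T\ge0$ ($T\subseteq N\setminus N_0$), put

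$$A=\sum_S\alpha_S\varphi_S,\qquad B=\sum_T\beta_T\psi_T,\qquad\Psi=A+B.$$

The *terms* of $\Psi$ are its summands with positive weight. Let $\mathcal C(N_0)$ be the cone of triples $(\alpha,\beta,h)$ such that $h$ is an affine function with $h\le\Psi$ on $Z$. This cone is polyhedral and pointed. With each triple we associate the contact set $F=\{y\in Z:h(y)=\Psi(y)\}$ and the inequality

$$\sum_S\alpha_S(a(S)-x(S))+\sum_T\beta_Tx(T)\ge h(y).\tag{6}$$

**Lemma 1.** *Every point outside $\operatorname{conv}(X_{LC})$ violates (6) for an extreme ray of some $\mathcal C(N_0)$. For an extreme ray, no sum of a nonempty proper subfamily of the terms agrees with an affine function on $F$.*

**Proof.** As $X_{LC}$ is compact, the point violates a valid inequality. We may write it as

$$\sum_{i\in N_0}c_i(a_i-x_i)+\sum_{i\notin N_0}c_ix_i\ge h(y),\qquad c\ge0.$$

List the items of $N_0$ by nonincreasing $c_i$, followed by the other items by nondecreasing $c_i$. The inequality then takes the form (6), with nonnegative weights on initial segments $S\subseteq N_0$ and final segments $T\subseteq N\setminus N_0$.

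Let $y\in Z$ satisfy $U(y)\ge0$ and $L(y)\le a(N)$. The point $\tau$ of $[L(y),U(y)]$ closest to $a(N_0)$ lies in $[0,a(N)]$. Fill the items greedily, in the listed order, until $x(N)=\tau$. Then $(x,y)\in X_{LC}$. Since $a(S)\le a(N_0)\le a(N\setminus T)$, the segments satisfy

$$a(S)-x(S)=(a(S)-\tau)^+=\varphi_S(y),\qquad x(T)=(\tau-a(N\setminus T))^+=\psi_T(y).$$

Thus $\Psi(y)\ge h(y)$. At every other $y\in Z$, either $\varphi_\emptyset(y)$ or $\psi_\emptyset(y)$ is positive. Taking $\alpha_\emptyset$ and $\beta_\emptyset$ large, which does not change (6), gives a member of $\mathcal C(N_0)$. It is a sum of extreme rays, and one of these yields a violated inequality.

For the second statement, let $(\alpha',\beta')$ be the weights of the subfamily, and suppose that its sum agrees on $F$ with an affine function $h'$. Since $Z$ is finite, $(\alpha,\beta,h)\pm\epsilon(\alpha',\beta',h')\in\mathcal C(N_0)$ for small $\epsilon>0$. This contradicts extremality. $\square$

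### 3.1. The mixed integer knapsack set with several integer variables

For (2)–(4), the margin need not grow with $p$, and one facility may be arbitrarily large. Let $\ell_{\max}$ be the largest of $\ell_1,\dots,\ell_p$. Let $u_{(2)}$ be the second largest of $u_1,\dots,u_p$, counted with multiplicity, with $u_{(2)}=0$ if $p=1$.

**Theorem 2.** *If (5) holds and $\gamma\ge\min\{\ell_{\max},u_{(2)}\}$, then $\operatorname{conv}(X_{LC})=\operatorname{conv}(X_C)\cap\operatorname{conv}(X_L)$.*

**Proof.** Suppose that a point of both hulls on the right lies outside $\operatorname{conv}(X_{LC})$. Choose $M$ so large that the point has representations in $X_C$ and in $X_L$ using only $y\in Z$, and take the ray given by Lemma 1.

If $\beta=0$, then (6) holds at all points of $X_C$ with $y\in Z$, and so is not violated. Hence $\beta\ne0$, and likewise $\alpha\ne0$. By Lemma 1, neither $A$ nor $B$ is affine on $F$. In particular, some $q\in F$ has $A(q)>0$, and $F_+=\{w\in F:B(w)>0\}$ is nonempty.

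Let $\sigma=a(N_0)$, and let $h_j$ be the coefficient of $y_j$ in $h$. Note that $A(y)>0$ implies $U(y)<\sigma$, that $B(y)>0$ implies $L(y)>\sigma$, and that $U-L\ge\gamma$ on $Z$.

*Step 1: if $\ell_j\le\gamma$, then $h_j<0$, and $w_j=0$ for all $w\in F_+$.* We have $L(q+e_j)\le U(q)<\sigma$. So $q+e_j\in Z$ and

$$h(q+e_j)\le\Psi(q+e_j)=A(q+e_j)<A(q)=h(q).$$

Thus $h_j<0$. If $w\in F_+$ had $w_j>0$, then $U(w-e_j)\ge L(w-e_j)+\gamma\ge L(w)>\sigma$. This would give $h(w-e_j)\le B(w-e_j)<B(w)=h(w)$, contradicting $h_j<0$.

If $\ell_{\max}\le\gamma$, Step 1 gives $F_+=\{0\}$, and then $\sigma<L(0)\le U(q)<\sigma$, which is impossible. Hence $u_{(2)}\le\gamma$, and we may number the facilities so that $u_j\le\gamma$ for $j\ge2$. Step 1 applies to all these indices. Define the convex function $b(k)=B(ke_1)$.

*Step 2: for all $y\in Z$,*

$$h(y)\le A(y)+b(y_1).\tag{7}$$

We use induction on $y_2+\dots+y_p$. If this sum is zero or $L(y)\le\sigma$, then $B(y)=b(y_1)$ and (7) holds. Otherwise choose $j\ge2$ with $y_j>0$. Then $U(y-e_j)\ge L(y)>\sigma$, so $A(y-e_j)=0$ and $h(y)<h(y-e_j)\le b(y_1)$.

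Since $b(y_1)\le B(y)$ on $Z$, it follows from (7) that $B(y)=b(y_1)$ on $F$.

*Step 3: $B$ is affine on $F$.* Let $z$ and $w$ be points of $F$ with smallest and largest first coordinate, and put $k_0=z_1$ and $k_1=w_1$. It suffices to show that $b$ is affine on $\{k_0,\dots,k_1\}$, so assume that $k_1-k_0\ge2$. As $b$ is nondecreasing and $F_+\ne\emptyset$, we have $w\in F_+$, and hence $w=k_1e_1$.

Choose a maximal integer vector $v$ with $0\le v\le z-k_0e_1$ and $uv\le u_1$. The points $w'=w-e_1+v$ and $z'=z+e_1-v$ lie in $Z$, with $U(w')\le U(w)$ and $U(z')\ge U(z)$. We claim that

$$A(w')+A(z')\le A(w)+A(z).$$

If $v=z-k_0e_1$, then $U(z)\le U(w')\le U(w)$, and the claim holds because $A$ is a convex function of $U$. Otherwise, maximality gives $uv>u_1-\gamma$, so $U(w')>U(w)-\gamma\ge L(w)>\sigma$. Then $A(w')=0$ and $A(z')\le A(z)$, and the claim holds again.

Inequality (7) is valid at $w',z'$ and tight at $w,z$, and $w'+z'=w+z$. Therefore

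$$b(k_0+1)-b(k_0)\ge b(k_1)-b(k_1-1).$$

By convexity, $b$ is affine on $\{k_0,\dots,k_1\}$. So $B$ is affine on $F$, a contradiction. $\square$

Theorem 2 also holds for the mixed integer knapsack form $x(N^+)-x(N^-)$ with possibly infinite upper bounds. A point of both hulls is represented by finitely many points, so the bounds can be made finite. Complementing the variables in $N^-$ then leaves $\gamma$ unchanged.

**Example 1.** Consider the following set, which has integer data and a unit facility:

$$2y_1+3y_2+y_3\le x\le5y_1+4y_2+y_3,\qquad0\le x\le5,\qquad y\in\mathbb Z^3_+.$$

Take $x=5$ and $y=(1/2,1,0)$. This point is in $\operatorname{conv}(X_C)$, by averaging $y=(1,0,0)$ and $(0,2,0)$. It is in $\operatorname{conv}(X_L)$, by averaging $y=(0,1,0)$ and $(1,1,0)$. But every point of $X_{LC}$ on the face $x=5$, $y_3=0$ has $y_1\ge1$. So the question of [7] about more than two integer variables has a negative answer when no margin is assumed.

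### 3.2. The two-facility splittable flow arc set

Now let $p=2$. A *unit parallelogram* is a set $\Pi=\{q,q+r,q+s,q+r+s\}$, where $q\in\mathbb Z^2$ and $r,s$ form a basis of the lattice $\mathbb Z^2$. The equation $y=q+\kappa(y)r+\lambda(y)s$ defines affine functions $\kappa$ and $\lambda$.

**Lemma 2.** *A convex function on $\mathbb R^2$ that vanishes on a unit parallelogram is nonnegative on $\mathbb Z^2$.*

**Proof.** Let $y\in\mathbb Z^2$. By the symmetries $\kappa\mapsto1-\kappa$ and $\lambda\mapsto1-\lambda$, we may assume that $\kappa(y),\lambda(y)\le0$. Then $q$ is a convex combination of $y$, $q+r$ and $q+s$ with positive weight on $y$, and convexity gives the result. $\square$

Let $S,T\subseteq N$ be disjoint, and let $\Pi\subseteq\mathbb Z^2_+$ be a unit parallelogram with

$$ur>0>\ell r,\qquad U(q)<a(S),\qquad a(N\setminus T)<L(q+s).\tag{8}$$

Put $\rho=\min\{\varphi_S(q),ur\}$ and $\rho'=\min\{\psi_T(q+s),-\ell r\}$. The corresponding *parallelogram inequality* is

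$$\frac{a(S)-x(S)}{\rho}+\frac{x(T)}{\rho'}\ge(1-\lambda(y))\frac{\varphi_S(q)}{\rho}+\lambda(y)\frac{\psi_T(q+s)}{\rho'}-\kappa(y).\tag{9}$$

To check validity, recall that $a(S)\le a(N\setminus T)$ and that $L\le U$ on $\Pi$. By (8), $\varphi_S$ vanishes at $q+s$ and $q+r+s$, and $\psi_T$ vanishes at $q$ and $q+r$. Also

$$\varphi_S(q+r)=\varphi_S(q)-\rho,\qquad\psi_T(q+r+s)=\psi_T(q+s)-\rho'.$$

So the right-hand side of (9) agrees with $\varphi_S/\rho+\psi_T/\rho'$ on $\Pi$. By Lemma 2, (9) is valid for $X_{LC}$.

The family is finite. Indeed, (8) gives $L(q+r)<L(q)<a(N)$, which bounds $q$ and $r$. It also gives $us>0$ and $\ell s>0$, which bounds $s$ on the two lines $\det(r,s)=\pm1$.

The remaining inequalities come from the three-variable knapsack sets

$$K_S=\{(\omega,y)\in\mathbb R\times\mathbb Z^2_+:\omega\ge\varphi_S(y)\},\qquad K'_T=\{(\omega,y)\in\mathbb R\times\mathbb Z^2_+:\omega\ge\psi_T(y)\},$$

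which are of the type described in [4]. The next theorem is a two-sided counterpart of the result of Dash et al. [5].

**Theorem 3.** *Let $p=2$ and assume (5). Then $\operatorname{conv}(X_{LC})$ is described by the parallelogram inequalities (9) and the conditions*

$$(a(S)-x(S),y)\in\operatorname{conv}(K_S),\qquad(x(T),y)\in\operatorname{conv}(K'_T)\qquad\text{for all }S,T\subseteq N.\tag{10}$$

*In particular, it consists of the points of $\operatorname{conv}(X_C)\cap\operatorname{conv}(X_L)$ that satisfy (9).*

**Proof.** Conditions (10) hold on $\operatorname{conv}(X_C)\cap\operatorname{conv}(X_L)$, and (9) is valid for $X_{LC}$. Suppose that a point satisfies (9) and (10) but lies outside $\operatorname{conv}(X_{LC})$. Choose $M$ so large that all memberships in (10) have representations using only $y\in Z$, and take the ray given by Lemma 1. If it had at most one term, (6) would follow from these representations. So it has at least two terms. Any one of them, say $\chi$, is then not affine on $F$.

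The convex function $\Psi-h$ is nonnegative on $Z$ and zero on $F$, so $F=\operatorname{conv}(F)\cap\mathbb Z^2$. Whenever a point of $F$ is a convex combination of other points of $F$, Jensen's inequality is tight for $\Psi$, and hence for $\chi$. In particular, $F$ is not contained in a line.

Triangulate $\operatorname{conv}(F)$ using all points of $F$, so that all triangles are unimodular. There are two adjacent triangles on which the affine interpolants of $\chi$ differ. In suitable lattice coordinates, their common vertices are $(0,0)$ and $(1,0)$, and their other vertices are $(0,1)$ and $(k,-1)$. If $k\le0$, then $(0,0)$ is a convex combination of the other three points. If $k\ge2$, the same is true of $(1,0)$. In either case the two interpolants would coincide. So $k=1$, and the four points form a unit parallelogram $\Pi\subseteq F$.

For a function $f$, let

$$\delta(f)=f(q)+f(q+r+s)-f(q+r)-f(q+s).$$

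We have $\delta(\chi)\ne0$ and $\delta(\Psi)=0$, so another term $\chi'$ satisfies $\delta(\chi)\delta(\chi')<0$. Put $\Psi'=\chi/|\delta(\chi)|+\chi'/|\delta(\chi')|$. For small $\epsilon>0$, both $\epsilon\Psi'$ and $\Psi-\epsilon\Psi'$ have nonnegative weights and are affine on $\Pi$. By Lemma 2, each of them, together with its interpolant on $\Pi$, defines a member of $\mathcal C(N_0)$. These two members add up to our ray. By extremality, $\Psi$ is a positive multiple of $\Psi'$, with the same two terms.

By convexity, each $\delta(\varphi_S)$ is zero or has the sign of $(ur)(us)$, and each $\delta(\psi_T)$ is zero or has the sign of $(\ell r)(\ell s)$. Hence the two terms are multiples of some $\varphi_S$ and some $\psi_T$, with $S\cap T=\emptyset$, and $(ur)(\ell r)(us)(\ell s)<0$.

After relabeling the vertices of $\Pi$, we have $ur>0>\ell r$ and $us,\ell s>0$. On $\Pi$, the function $\varphi_S$ is largest at $q$ and $\psi_T$ is largest at $q+s$. Neither vanishes identically on $\Pi$, so (8) holds. Finally, $|\delta(\varphi_S)|=\rho$ and $|\delta(\psi_T)|=\rho'$. The violated inequality is therefore a positive multiple of (9), a contradiction. $\square$

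On the face $y_3=0$ of Example 1, take $q=s=e_2$, $r=e_1-e_2$, $S=N$ and $T=\emptyset$. Then (9) reads $x\le4+y_1$, which cuts off the point given there.

We next determine when (9) is needed. Number the facilities so that $\ell_1/\ell_2\le u_1/u_2$. If this inequality is strict, there are nonnegative integers $c,d,c',d'$ with $c'd-cd'=1$ and

$$\frac cd\le\frac{\ell_1}{\ell_2}<\frac{c+c'}{d+d'}<\frac{u_1}{u_2}\le\frac{c'}{d'},$$

where $1/0=\infty$. They are found by the Stern–Brocot search: start from $0/1$ and $1/0$, and replace the appropriate fraction by the mediant until the mediant enters the open interval. Define

$$\gamma^*=\max\{d\ell_1-cu_2,\ c'\ell_2-d'u_1\}-(c+c')(u_2-\ell_2).$$

If $\ell_1/\ell_2=u_1/u_2$, put $\gamma^*=0$.

**Corollary 1.** *Let $p=2$ and $u_0\ge0$, and assume (5). The intersection property holds for all $n$ and all demands $a$ if and only if $\gamma\ge\gamma^*$.*

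**Proof.** Call a lattice basis $(r,s)$ *admissible* if $ur>0>\ell r$, and put

$$V(r,s)=\ell s-(u-\ell)(r^-+s^-)=us-(u-\ell)(r^-+s^+).$$

The inclusion $\Pi\subseteq\mathbb Z^2_+$ is equivalent to $q\ge r^-+s^-$. It implies that

$$L(q+s)-U(q)\le V(r,s)-\gamma,\tag{11}$$

with equality for $q=r^-+s^-$. If $V(r,s)\le\gamma$ for all admissible bases, then (8) never holds, and Theorem 3 gives the intersection property.

Conversely, suppose that an admissible basis has $V(r,s)>\gamma$, and let $q=r^-+s^-$. For small $\epsilon>0$, take $n=2$, $a_1=U(q)+\epsilon$ and $a_1+a_2=L(q+s)-\epsilon$. The points $((a_1,0),q+r)$ and $(a,q+s)$ lie in $X_C$, and the points $((a_1,0),q)$ and $(a,q+r+s)$ lie in $X_L$. Both pairs have the same midpoint. For $S=\{1\}$ and $T=\emptyset$, inequality (9) reads $(a_1-x_1)/\epsilon\ge1-\kappa(y)$, and the midpoint violates it.

It remains to show that an admissible basis with $V(r,s)>\gamma$ exists exactly when $\gamma^*>\gamma$. If the two ratios are equal, no basis is admissible and we are done. Otherwise put $v=(d,-c)$, $v'=(-d',c')$ and $\hat r=v-v'$. The bases $(\hat r,v)$ and $(\hat r,v')$ are admissible, and $\gamma^*=\max\{V(\hat r,v),V(\hat r,v')\}$. So it suffices to prove that $V(r,s)\le\gamma^*$ for each admissible basis with $V(r,s)>0$.

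For such a basis we have $\ell s>0$, $us>0$, $r_1>0$ and $\ell_1/\ell_2<-r_2/r_1<u_1/u_2$. Hence $r=\mu v-\nu v'$ with integers $\mu,\nu\ge1$, and $r^-\ge\hat r^-$. The function $\theta\mapsto\theta s_1+s_2$ is positive at $\ell_1/\ell_2$ and at $u_1/u_2$, hence at $-r_2/r_1$. So $\det(r,s)=1$. Writing $s=\mu'v+\nu'v'$, we get $\mu\nu'+\nu\mu'=1$, so exactly one of the integers $\mu',\nu'$ is positive.

If $\mu'\ge1$ and $\nu'\le0$, then $s^-\ge v^-$, and the identity $v=\nu s+\nu'r$ gives $\ell v\ge\ell s$. The first expression for $V$ yields $V(r,s)\le V(\hat r,v)$.

If $\nu'\ge1$ and $\mu'\le0$, then $s^+\ge(v')^+$, and the identity $v'=\mu s-\mu'r$ gives $uv'\ge us$. The second expression yields $V(r,s)\le V(\hat r,v')$. $\square$

The two-facility set of [7] has $u_2=\ell_2=1$. Here $\gamma^*=1$ whenever the open interval $(\ell_1,u_1)$ contains an integer, and $\gamma^*=0$ when $\ell_1$ and $u_1$ are integers differing by at most one. So for integer $\ell_1,u_1$ and $u_0\ge0$, the intersection property holds for all fractional demands exactly when $u_1-\ell_1\le1$ or $u_0-\ell_0\ge1$. If all data are integers, (8) would require $L(q+s)-U(q)\ge2$, which (11) rules out. This explains why no parallelogram inequality appears in [7].

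Corollary 1 also shows that, for $p\ge3$, the bound in Theorem 2 is the best possible in terms of $\ell_{\max}$ and $u_{(2)}$. Given positive numbers $\bar\ell$ and $\bar u$, let $t=\min\{\bar\ell,\bar u\}$ and take

$$(\ell_1,u_1)=(\bar\ell,\bar\ell+2\bar u),\qquad(\ell_2,u_2)=(t,t),\qquad(\ell_j,u_j)=(t,\bar u)\quad(j\ge3).$$

Then $\ell_{\max}=\bar\ell$ and $u_{(2)}=\bar u$. The interval $(\ell_1/t,u_1/t)$ contains an integer, so the first two facilities have $\gamma^*=t$. For $\ell_0=0$ and any $0\le u_0<t$, the intersection property thus fails for suitable demands, already on the face $y_3=\dots=y_p=0$.

## 4. Conclusion

With several integer variables, a capacity and a minimum load constraint can be convexified separately once they are far enough apart. For arc sets with $p\ge3$, our margin is tight in the worst case, but we do not determine the exact margins that work for given vectors $u$ and $\ell$. It also remains open which inequalities complete the two separate hulls when $p\ge3$ and the margin is smaller than in Theorem 2.
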